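# Labeling the Clusters of a Gaussian Process Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

Gaussian process clustering defines its clusters as the connected components of the set on which the predictive variance does not exceed its largest in-sample value. This letter proves that deciding whether two data points share a cluster is PSPACE-complete. The result holds for all the usual isotropic covariance functions and all fixed hyperparameters with positive noise, even when the answer is stable under an inverse polynomial change of the level. The cause is geometric. The variance can be small along a prescribed real algebraic set far from the data, and polynomially many points can produce exponentially many clusters or exponentially long ones. In particular, labeling by line segments between equilibrium points provably fails.

## 1 Introduction

Kim and Lee (2007) proposed to cluster data with the predictive variance of a gaussian process. They cut the variance at its largest value on the sample and take the connected components of the resulting sublevel set as clusters. The method is a Bayesian counterpart of support vector clustering (Ben-Hur, Horn, Siegelmann, & Vapnik, 2001), and it has been used in face verification (Lu & Tang, 2014). Later theory has related the same kind of function to the support and the density of the data (De Vito, Rosasco, & Toigo, 2014; Pauwels, Bach, & Vert, 2018).

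Evaluating the variance is linear algebra. The difficult step is labeling, that is, finding out which points lie in the same component. Methods of this family test line segments, follow gradient trajectories, locate saddle points, or decompose the clusters into convex pieces (Lee & Lee, 2005, 2006; Ping, Tian, Zhou, & Yang, 2012). Kim and Lee test segments between stable equilibrium points. In their third remark they warn that this might split a cluster in high dimensions, and they leave a better characterization to future work.

To our knowledge, no hardness result is known for this problem. Connectivity of sets given by explicit polynomial inequalities is PSPACE-complete (Reif, 1979; Canny, 1988), and Majumdar (2026) gives lower bounds for clustering problems on polynomial level sets. Luo, Musco, and Widdershoven (2023) prove NP-hardness of mode finding for box-kernel density estimates. In the present problem, however, the kernel is fixed and continuous, and the method chooses the level itself. Only the positions of the data are at our disposal.

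In this letter we show that the positions suffice to simulate any polynomial-space computation (theorem 2). Thus no efficient labeling rule is correct unless P = PSPACE. The main tool, theorem 1, makes the variance reproduce the zero set of the low-degree forms that vanish on a given finite set. It applies to rough covariance functions as well as smooth ones.

Three known phenomena suggested the construction. Kernel regression in high dimensions learns polynomials up to a degree set by the sample size (Ghorbani, Mei, Misiakiewicz, & Montanari, 2021). Gaussian process regression also becomes polynomial regression in the flat limit (Barthelmé, Amblard, Tremblay, & Usevich, 2023). Moment matrices detect the algebraic closure of a support (Pauwels, Putinar, & Lasserre, 2021). Our source of hardness is a theorem of Gopalan, Kolaitis, Maneva, and Papadimitriou (2009).

Section 2 reviews the method and states the labeling problem. Section 3 proves the geometric theorem, and section 4 determines the complexity of labeling. Section 5 gives examples that bear on existing algorithms.

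## 2 Review of Gaussian Process Clustering

Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ be the data, with covariance matrix

$$C_{ij}=\phi(\|\mathbf x_i-\mathbf x_j\|^2)+\delta_{ij}v_2 ,$$

where $v_2>0$ is a fixed rational noise variance. By Schoenberg (1938), the continuous profiles $\phi$ that give a covariance in every dimension are exactly

$$\phi(s)=\int_{[0,\infty)}e^{-ts}\,\mu(dt) \tag{2.1}$$

with $\mu$ a finite positive measure. Throughout, $\phi$ is a fixed nonconstant function of this form. We assume that for some $\alpha>0$,

$$\phi(0)-\phi(s)=O(s^{\alpha}),\qquad \phi(s)-\phi(\infty)=O(s^{-\alpha}), \tag{2.2}$$

and that $\phi$ can be evaluated in time polynomial in the length of its argument and the number of digits required. This covers the squared exponential, Matérn, rational quadratic, and powered exponential families with rational parameters.

Up to a scaling of the axes, Kim and Lee use $\phi(s)=v_0e^{-ls/2}+v_1$, with $v_1=10$ in their experiments. For this profile $\mu$ is a point mass only if $v_1=0$.

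With $\mathbf k=(\phi(\|\mathbf x-\mathbf x_i\|^2))_{i\le N}$, put

$$\sigma^2(\mathbf x)=\phi(0)-\mathbf k^T\mathbf C^{-1}\mathbf k,\qquad r^*=\max_i\sigma^2(\mathbf x_i),\qquad L(r)=\{\mathbf x:\sigma^2(\mathbf x)\le r\}. \tag{2.3}$$

The *clusters* are the connected components of $L(r^*)$. Adding the noise $v_2$ to $\sigma^2$ would not change them.

**Definition 1.** *An instance of the labeling problem consists of rational data, two of the data points, and a rational margin $\gamma>0$. The task is to decide which of the following holds, given that one does: (yes) a path in $L(r^*-\gamma)$ joins the two points; (no) no path in $L(r^*+\gamma)$ joins them.*

Each cluster lies in one component of the open set $\{\sigma^2<r^*+\gamma\}$, and that component is path connected. So an exact labeling of the data solves this problem.

We will need one stability estimate. By Cauchy–Schwarz and equation 2.2, moving two points by at most $\theta$ changes their covariance by $O(\theta^\alpha)$. Since $\|\mathbf C^{-1}\|\le1/v_2$, moving $\mathbf x$ and all the data by at most $\theta$ changes $\sigma^2(\mathbf x)$ by

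$$O(N^2\theta^{\alpha}). \tag{2.4}$$

Implied constants may depend on $\phi$, $v_2$, and a fixed degree $q$, but never on the dimension.

## 3 Ghost Clusters from Gaussian Processes

In this section $\mu$ is not a point mass, and all data points are unit vectors. We call a cluster with no data point a *ghost*, by analogy with the extra modes of gaussian mixtures (Edelsbrunner, Fasy, & Rote, 2013).

The idea is as follows. Many almost orthogonal points, each tilted slightly toward a direction $\mathbf y$, determine the low-degree part of the process at $\mathbf y$. They reveal almost nothing about its high-degree part there. The variance at $\mathbf y$ is then nearly the same as in every direction whose low-degree part can be deduced algebraically.

To make this precise, let $J=[1/2,2]$, and for $s\in J$ put

$$\phi_j(s)=\int t^je^{-ts}\mu(dt),\qquad h_j(s)=\frac{(2s)^j}{j!}\frac{\phi_j(1+s)^2}{\phi_j(2)}>0,\qquad A(s)=\phi(0)-\sum_{j\ge0}h_j(s). \tag{3.1}$$

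**Lemma 1.** *The series converges uniformly on $J$. We have $A(1)=0$ and $A(s)>0$ for $s\ne1$. The function $A$ is nonincreasing on $[1/2,1]$, and each partial sum $H_Q=\sum_{j\le Q}h_j$ is decreasing on $[1,2]$.*

**Proof.** By Cauchy–Schwarz,

$$h_j(s)\le\frac{(2s)^j}{j!}\phi_j(2s)=\int e^{-2ts}\frac{(2ts)^j}{j!}\,\mu(dt),$$

with equality at $s=1$. For $j=0$ and $s\neq1$ the inequality is strict, because $\mu$ is not a point mass. The right-hand sides sum to $\phi(0)$. Their tail beyond $Q$ is at most $\int\Pr\{\mathrm{Poisson}(4t)>Q\}\,\mu(dt)$, which tends to zero. This proves the first two assertions.

Let $c_j=\phi_j(1+s)/\phi_j(2)$. Differentiation gives

$$s\,h_j'=jh_j-(j+1)h_{j+1}\,c_j/c_{j+1}.$$

The number $c_j$ is the mean of $e^{t(1-s)}$ under the probability measure proportional to $t^je^{-2t}\mu(dt)$. Chebyshev's association inequality therefore gives $c_j\le c_{j+1}$ for $s\le1$, and the reverse for $s\ge1$. Summing over $j\le Q$, we obtain $sH_Q'\ge-(Q+1)h_{Q+1}$ for $s\le1$, and the reverse for $s\ge1$. The latter is the last assertion.

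For $1/2\le s_1<s_2\le1$, the former gives

$$H_Q(s_2)-H_Q(s_1)\ge-2(Q+1)\int_Jh_{Q+1}.$$

Since $\sum_Q\int_Jh_Q<\infty$, the right-hand side tends to zero along a subsequence. Hence $A(s_2)\le A(s_1)$. ∎

Let $\mathcal F=\bigoplus_{j\ge0}(\mathbb R^d)^{\otimes j}$. For a unit vector $\mathbf z$ and $s\in J$, define

$$\Psi(\sqrt s\,\mathbf z)=\sum_{j\ge0}\sqrt{h_j(s)}\;\mathbf z^{\otimes j}\in\mathcal F .$$

Expanding the exponential in equation 2.1 shows that $\langle\Psi(\mathbf x),\Psi(\mathbf y)\rangle=\phi(\|\mathbf x-\mathbf y\|^2)$ whenever $\|\mathbf y\|=1$. For $\psi\in\mathcal F$ put

$$[\psi]^2=\min_{\mathbf w\in\mathbb R^N}\Big\|\psi-\sum_iw_i\Psi(\mathbf x_i)\Big\|^2+v_2\|\mathbf w\|^2. \tag{3.2}$$

Then $[\cdot]$ is a norm, it is at most $\|\cdot\|$, and it can only decrease when data are added. Carrying out the minimization gives

$$\sigma^2(\mathbf x)=A(s)+[\Psi(\mathbf x)]^2,\qquad s=\|\mathbf x\|^2\in J. \tag{3.3}$$

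A *probe* of order $q$ and width $\epsilon\le1/(2q)$ for a unit vector $\mathbf y$ consists of the points

$$\tau\mathbf y+\sqrt{1-\tau^2}\,\mathbf e,\qquad \tau\in\{0,\epsilon,\dots,q\epsilon\}.$$

There are $m=\lceil\epsilon^{-2q-1}\rceil$ points for each $\tau$, and every point has its own new coordinate axis $\mathbf e$.

**Lemma 2.** *If the data contain such a probe, then $[\mathbf y^{\otimes j}]=O(\epsilon^{1/2})$ for $0\le j\le q$.*

**Proof.** Let $g(\tau)=\sum_j\sqrt{h_j(1)}\,\tau^j\mathbf y^{\otimes j}$. For a probe point $\mathbf x$ with axis $\mathbf e$, the difference $\Psi(\mathbf x)-g(\tau)$ consists of the tensor words that contain $\mathbf e$. These differences are pairwise orthogonal and have squared norm at most $\phi(0)$. Weights $1/m$ in equation 3.2 thus give $[g(\tau)]^2\le(\phi(0)+v_2)/m$.

The terms of $g(\tau)$ of degree above $q$ have total norm $O(\epsilon^{q+1})$. Hence

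$$\Big[\sum_{j\le q}\sqrt{h_j(1)}\,(i\epsilon)^j\,\mathbf y^{\otimes j}\Big]=O(\epsilon^{q+1/2}),\qquad i=0,\dots,q.$$

Inverting the fixed Vandermonde matrix $(i^j)$ gives $\epsilon^j[\mathbf y^{\otimes j}]=O(\epsilon^{q+1/2})$. ∎

We now regard $\mathbb R^n$ as a coordinate subspace of $\mathbb R^d$, and write $\bar{\mathbf x}$ for the component of $\mathbf x/\|\mathbf x\|$ in $\mathbb R^n$. A *form* is a homogeneous polynomial of positive degree. It is *normalized* if the absolute values of its coefficients sum to at most 1.

**Definition 2.** *Let $Y\subset\mathbb R^n$ be a nonempty finite set of unit vectors. A unit vector $\mathbf z$ is $B$-spanned if for each $j\le q$ we can write $\mathbf z^{\otimes j}=\sum_{\mathbf y\in Y}a_{\mathbf y}\mathbf y^{\otimes j}$ with $\sum|a_{\mathbf y}|\le B$. A point $\mathbf x\in\mathbb R^d$ is $\delta$-admissible if $\|\mathbf x\|^2\in J$, $\|\bar{\mathbf x}\|^2\ge1-3\delta^2$, and $|p(\bar{\mathbf x})|\le\delta$ for every normalized form $p$ of degree at most $q$ that vanishes on $Y$.*

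The next theorem traps the clusters between the spanned and the admissible points. It also lets us attach data points at two chosen places.

**Theorem 1.** *For every sufficiently large $q$ there are constants $\ell,\kappa,\delta_0>0$ and $s^*\in[1/2,1]$ with the following property. Let $Y$, $B\ge1$, and $0<\delta\le\delta_0$ be given, and put $\gamma=\kappa\delta^4/10$. Mark either no vector of $Y$ or two vectors $\mathbf a,\mathbf b\in Y$. Then one can construct a data set of unit vectors, in time polynomial in $n,|Y|,B,1/\delta$, such that:*

*(a) $\ell+2\gamma\le r^*\le\ell+3\gamma$, and $\|\bar{\mathbf x}_i\|\le\delta$ for all $i$.*

*(b) $\sqrt{s^*}\,\mathbf z\in L(r^*-\gamma)$ for every $B$-spanned $\mathbf z$.*

*(c) If nothing is marked, every path in $L(r^*+\gamma)$ that starts at a point as in (b) consists of $\delta$-admissible points.*

*(d) If $\mathbf a,\mathbf b$ are marked, there are data points $\mathbf e_a,\mathbf e_b\in L(\ell/2)$ that are joined in $L(r^*-\gamma)$ to $\sqrt{s^*}\mathbf a$ and $\sqrt{s^*}\mathbf b$, respectively. Consider any path in $L(r^*+\gamma)$ from the path component of $\mathbf e_a$ in $L(\ell/2)$ to that of $\mathbf e_b$. It has a subpath of $\delta$-admissible points along which $\bar{\mathbf x}$ moves from within $2\delta$ of $\pm\mathbf a$ to within $2\delta$ of $\pm\mathbf b$.*

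*These statements remain true when further copies of $\mathbf e_a,\mathbf e_b$ are added.*

**Proof.** *Step 1: Constants.* Put $T=\sum_{j>q}h_j$ and $\Delta=\phi(0)-\phi(2)$. By lemma 1, all large $q\ge3$ satisfy

$$T\le h_2/2\ \text{ on }J,\qquad 2T(1)\le\min\{A(1/2),A(2)\},\qquad v_2\big(1/T(1)-1/\Delta\big)>2. \tag{3.4}$$

Let $\ell$ be the minimum over $J$ of $A+T=\phi(0)-H_q$. By lemma 1 it is attained at some $s^*\le1$, and $0<\ell\le T(1)$. Let $\kappa>0$ be a rational lower bound for $h_1,\dots,h_q$ on $J$. By the last inequality of 3.4, there is an integer $M$ with

$$M<v_2(1/\ell-1/\Delta)<2M. \tag{3.5}$$

The constant $\delta_0\le1/10$ will be taken small in terms of these constants.

*Step 2: The data.* The space $\mathbb R^d$ is the orthogonal sum of $\mathbb R^n$ and subspaces that we call *blocks*. There are three kinds of data.

- **Marks.** If $\mathbf a$ is marked, take a new axis $\mathbf e_a$. Include the point $\mathbf e_a$ and a probe for $\mathbf e_a$ of constant order $Q$ and constant width $\epsilon_0$, chosen in step 3. These points span a block $E_a$. Do the same for $\mathbf b$.
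- **Main probes.** Let $Y^+$ consist of $Y$ and, for each mark, $q+1$ equally spaced unit vectors on the quarter circle from $\mathbf a$ to $\mathbf e_a$, or from $\mathbf b$ to $\mathbf e_b$. Include a probe of order $q$ and width $\epsilon$ for each vector of $Y^+$. Every new axis of these probes is a one-dimensional block.
- **Calibration.** In a new two-dimensional block $E_0$, take two unit vectors $\mathbf c_1,\mathbf c_2$ at an angle $\theta$, each repeated $M$ times.

Each point of the first two kinds is repeated $M_0=\lceil2v_2/\ell\rceil$ times. Its variance is then at most $v_2/M_0\le\ell/2$.

Choose $\epsilon\le\delta/q$ so that

$$B\epsilon^{1/2}+|Y|\epsilon+\epsilon^{2\alpha}\le c\gamma, \tag{3.6}$$

where $c$ is a sufficiently small constant. This is possible with $1/\epsilon$, and hence $N$ and $d$, polynomially bounded. Clearly $\|\bar{\mathbf x}_i\|\le\delta$.

*Step 3: Upper bounds.* If $\mathbf z$ is $O(B)$-spanned by $Y^+$, then equation 3.3 and lemma 2 give

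$$\sigma^2(\sqrt{s^*}\mathbf z)\le A(s^*)+\Big(\sqrt{T(s^*)}+O(B\epsilon^{1/2})\Big)^2\le\ell+\gamma. \tag{3.7}$$

This applies on the whole quarter circles, because a form of degree at most $q$ in two variables is determined by its values at $q+1$ pairwise nonparallel vectors.

For $s\in[s^*,1]$, lemmas 1 and 2 give

$$\sigma^2(\sqrt s\,\mathbf e_a)\le A(s^*)+\Big(\big(\textstyle\sum_{j>Q}h_j(s)\big)^{1/2}+C_Q\,\epsilon_0^{1/2}\Big)^2,$$

with $C_Q$ independent of $\epsilon_0$. Fix $Q$, and then $\epsilon_0$, so that the square is at most $T(s^*)$. The variance on this radial segment is then at most $\ell$. So $\mathbf e_a$ is joined to $\sqrt{s^*}\mathbf a$ in $L(\ell+\gamma)$, and likewise for $\mathbf b$.

*Step 4: The level.* Let $\Psi_+$ be $\Psi$ without its term of degree zero. Let $W(\theta)$ be the minimum in equation 3.2 for $\psi=\Psi_+(\mathbf c_1)$, using only the $2M$ calibration points and with $\Psi_+$ in place of $\Psi$.

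Projection onto $\bigoplus_{j\ge1}E_0^{\otimes j}$ annihilates $\Psi(\mathbf x_i)$ for all other data points, so $\sigma^2(\mathbf c_1)\ge W(\theta)$. Conversely, use the optimal weights for $W(\theta)$, which are bounded, and apply lemma 2 with $j=0$ to the remaining term of degree zero. This gives $\sigma^2(\mathbf c_1)\le W(\theta)+O(\epsilon^{1/2})$. The same bounds hold at $\mathbf c_2$.

The vectors $\Psi_+(\mathbf c_i)$ have squared norm $\Delta$ and inner product $\phi(2-2\cos\theta)-\phi(2)$. Thus $W$ is continuous on $[0,\pi/2]$ and smooth away from 0. By inequality 3.5,

$$W(0)=(1/\Delta+2M/v_2)^{-1}<\ell<(1/\Delta+M/v_2)^{-1}=W(\pi/2).$$

Fix $\theta_0>0$ with $W(\theta_0)<\ell$. A search through $O(1/\gamma)$ grid points of $[\theta_0,\pi/2]$ finds $\theta$ with $|W(\theta)-\ell-5\gamma/2|\le\gamma/4$. The required approximation of $\ell$ takes polynomial time, since it involves only a fixed number of derivatives of $\phi$ on $[3/2,3]$, which finite differences supply.

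The calibration points now determine $r^*$, and (a) follows. With step 3, this also proves (b) and the first assertion of (d).

*Step 5: A lower bound.* For a block $E$ put $E^+=E$, except that $E_a^+=E_a+\mathbb R\mathbf a$ and $E_b^+=E_b+\mathbb R\mathbf b$. Let $\mathbf x=\sqrt s\,\mathbf z$ with $s\in J$ and $\|\mathbf z\|=1$. Write $u_E$ for the length of the component of $\mathbf z$ in $E$, and $D_E$ for the distance from $\mathbf z$ to $E^+$. Let $p$ be zero or a form as in definition 2. We claim that

$$\sigma^2(\mathbf x)\ge\ell+\kappa\,p(\bar{\mathbf x})^2+h_2(s)\,S-\gamma/2,\qquad S=\sum_Eu_E^2\big(D_E^2-u_E^2/2\big). \tag{3.8}$$

Represent $p$ by a tensor over $\mathbb R^n$ of norm at most 1. Let $\Pi$ be the orthogonal projection of $\mathcal F$ onto the sum of the following mutually orthogonal spaces:

- the line spanned by that tensor;
- the spaces $E\otimes(E^+)^\perp$, one for each block;
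- for each $j>q$, the orthogonal complement of $\bigoplus_EE^{\otimes j}$ in $(\mathbb R^d)^{\otimes j}$.

Then

$$\|\Pi\Psi(\mathbf x)\|^2\ge\kappa\,p(\bar{\mathbf x})^2+h_2(s)\sum_Eu_E^2D_E^2+T(s)\Big(1-\sum_Eu_E^4\Big). \tag{3.9}$$

We next show that $\Pi$ nearly annihilates the data. It annihilates every tensor power of a vector lying in one block. This disposes of the first and third kinds of data, however often they are repeated. It also annihilates $\mathbf y^{\otimes j}$ for $\mathbf y\in Y^+$ and $j\le q$.

For a main probe point $\mathbf x_i=\tau\mathbf y+\sqrt{1-\tau^2}\,\mathbf e$, we therefore have $\Pi\Psi(\mathbf x_i)=\Pi(\psi_i'+\psi_i'')$. Here

$$\psi_i'=\sum_{j>q}\sqrt{h_j(1)}\,\tau^j\mathbf y^{\otimes j},$$

and $\psi_i''$ collects the words that contain both $\mathbf y$ and $\mathbf e$. The Gram matrix of the $\psi_i'$ has trace $O(|Y|m\epsilon^{2q+2})=O(|Y|\epsilon)$. The $\psi_i''$ belonging to different axes are orthogonal, each axis occurs $M_0$ times, and

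$$\|\psi_i''\|^2\le\sum_jh_j(1)\big(1-(1-\tau^2)^j\big)=\phi(0)-\phi(2\tau^2)=O(\epsilon^{2\alpha}).$$

Consequently $\|\sum_iw_i\Pi\Psi(\mathbf x_i)\|^2\le\lambda\|\mathbf w\|^2$ with $\lambda=O(|Y|\epsilon+\epsilon^{2\alpha})$. Applying $\Pi$ inside equation 3.2 and using inequality 3.6, we get

$$[\Psi(\mathbf x)]^2\ge\min_{\rho\ge0}\Big\{\big(\|\Pi\Psi(\mathbf x)\|-\sqrt\lambda\,\rho\big)_+^2+v_2\rho^2\Big\}=\frac{v_2\|\Pi\Psi(\mathbf x)\|^2}{v_2+\lambda}\ge\|\Pi\Psi(\mathbf x)\|^2-\frac\gamma2 .$$

Together with 3.3, 3.9, $A+T\ge\ell$, and $T\le h_2/2$, this proves inequality 3.8.

*Step 6: Paths.* At $s=1/2$ and $s=2$ we have $\sigma^2\ge A(s)\ge2\ell>r^*+\gamma$. So the paths in (c) and (d) keep $s\in J$. At any point of $L(r^*+\gamma)$ with $s\in J$, inequality 3.8 gives

$$\kappa\,p(\bar{\mathbf x})^2+h_2(s)S<\kappa\delta^4/2,\qquad\text{and in particular}\qquad S<\delta^4/2. \tag{3.10}$$

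Let $u=\max_Eu_E$. Since $D_E\ge u_{E'}$ for $E'\ne E$, every term of $S$ is nonnegative, except possibly one with $u_E=u$. We draw three conclusions.

(i) *If $u\ge\delta$, only one block attains $u$.* Otherwise $S\ge u^4/2\ge\delta^4/2$.

(ii) *If $u_E=u=\delta$, then $E$ is $E_a$ or $E_b$, and $\bar{\mathbf x}$ is within $2\delta$ of $\pm\mathbf a$ or $\pm\mathbf b$, respectively.* Indeed, inequality 3.10 forces $D_E<\delta$, whereas an unmarked block has $D_E^2=1-\delta^2$. If $E=E_a$, then $(\mathbf z^T\mathbf a)^2>1-2\delta^2$. So $\bar{\mathbf x}$ is within $\delta+2\delta^2$ of $\pm\mathbf a$.

(iii) *If $u\le\delta$, then $\mathbf x$ is $\delta$-admissible.* The marked blocks contribute at least $-\delta^4$ to $S$, and each other block contributes at least $u_E^2/2$. Hence the unmarked $u_E^2$ sum to at most $3\delta^4$, and $\|\bar{\mathbf x}\|^2\ge1-3\delta^2$. Also $S\ge-\delta^4$, so $p(\bar{\mathbf x})^2\le(1/2+\phi(0)/\kappa)\delta^4\le\delta^2$.

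If nothing is marked, a path that starts with $u=0$ cannot reach $u=\delta$, by (ii). Then (iii) proves (c).

For (d), let $U_E$ be the set of points of $L(r^*+\gamma)$ with $s\in J$ and $u_E=u\ge\delta$. These sets are closed, and they are disjoint by (i). A path can thus leave one only at a point with $u=\delta$. At such a point, inequality 3.8 gives $\sigma^2\ge\ell-O(\delta^4)>\ell/2$. So the two path components of $L(\ell/2)$ lie in $U_{E_a}$ and $U_{E_b}$.

Take the last time at which the given path is in $U_{E_a}$. At that time $u=\delta$, and immediately afterward $u<\delta$. At the next time with $u=\delta$, the path is in $U_{E_b}$, by (ii). By (ii) and (iii), the subpath between these two times is as required. ∎

A first consequence is that ghost clusters can follow any real projective variety.

**Corollary 1.** *Let $V\ne\emptyset$ be the set of unit vectors of $\mathbb R^n$ on which finitely many given forms vanish, and let $\delta'>0$. There is a data set for which a scaled copy of $V$ lies in $L(r^*)$. Every point $\mathbf x$ of a cluster meeting this copy is at distance at least $1/2$ from the convex hull of the data, and $\mathbf x/\|\mathbf x\|$ is within $\delta'$ of $V$.*

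**Proof.** Take $q$ large and at least the degree of each form. Choose a finite $Y\subset V$ whose $j$th tensor powers span those of $V$ for every $j\le q$. By compactness, all of $V$ is $B$-spanned for some $B$. Apply theorem 1 with no marks. For small $\delta$, compactness again shows that admissible points have directions within $\delta'$ of $V$. Their component in $\mathbb R^n$ is longer than $0.69$, while that of any point of the convex hull is at most $\delta\le0.1$. ∎

## 4 Complexity of Cluster Labeling

To use theorem 1, we need an algebraic set whose connectivity is hard to decide but which is spanned by a few points that are easy to find.

### 4.1 Boolean Formulas from an Algebraic Viewpoint

The *solution graph* of a 3-CNF formula has the satisfying assignments as its vertices. Two are adjacent if they differ in one variable. We use two results of Gopalan et al. (2009, theorems 2.9 and 2.10 and section 3.3):

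- Deciding whether two given solutions are connected is PSPACE-complete.
- There are formulas in $\nu$ variables with two connected solutions at distance $2^{\Omega(\sqrt\nu)}$.

We may assume that the variables within each clause are distinct. We may also assume that the formula is *sparse*, meaning that each variable shares clauses with at most four others.

To arrange this, give each occurrence of a variable its own copy. Link the copies by a chain of implications, with the positive occurrences first, then the original variable, then the negative occurrences. Every new solution restricts to an old one, and every old solution extends by making all copies equal. If a variable can be flipped between two old solutions, each clause containing it is satisfied by another variable, so its chain can be flipped one copy at a time. Thus connectivity is preserved, and distances do not decrease.

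Take a sparse formula in $\nu$ variables, with true and false coded as $+1$ and $-1$. The coordinates of $\mathbb R^n$ are $w$, a pair $(\xi_i,\eta_i)$ for each variable, and $\zeta_K$ for each clause $K$. To a positive literal on variable $i$ attach $(w-\xi_i)/2$, and to a negative one $(w+\xi_i)/2$. Let $F_K$ be the product of these factors over $K$, padded with powers of $w$ to degree three. Consider the forms

$$\xi_i^2+\eta_i^2-w^2,\qquad \eta_i\eta_j\ \ (i\ne j),\qquad \zeta_K(w-\zeta_K),\qquad \zeta_Kw^2-F_K. \tag{4.1}$$

Each becomes normalized on division by 3.

Every assignment $\boldsymbol\xi$, satisfying or not, gives a common zero with $w=1$ and $\boldsymbol\eta=0$, in which $\zeta_K$ records whether $K$ is violated. The nonsolutions make the zero set easy to span. They create no shortcuts, because $\zeta_K$ cannot change along a path. A *rounding* of a point is the vector of signs of the $\xi_i$, with a zero rounded either way.

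**Lemma 3.** *(a) For fixed $q$, one can list in polynomial time a set $Y_0$ of common zeros of the forms 4.1, all with $w=1$, with the following property. Any two adjacent solutions are joined by an arc of such zeros, each point $\mathbf z$ of which satisfies*

$$\mathbf z^{\otimes j}=\sum_{\mathbf y\in Y_0}a_{\mathbf y}\mathbf y^{\otimes j}\quad(0\le j\le q),\qquad\sum|a_{\mathbf y}|=O(\nu^{3q}), \tag{4.2}$$

*with coefficients independent of $j$.*

*(b) Suppose that the forms 4.1 are at most $1/100$ in absolute value along a path in $\{w=1\}$, and that all $\zeta_K<1/2$ at its start. Then any roundings of its two ends are connected in the solution graph. If the path consists of $k$ line segments, their distance is at most $k\nu$.*

**Proof.** (a) Fix $2q+2$ equally spaced nodes on the unit circle, including $(\pm1,0)$. Let $Y_0$ consist of the common zeros with $w=1$ in which every $(\xi_i,\eta_i)$ is a node and at most $3q+5$ of these pairs differ from $(1,0)$. The pairs determine the $\zeta_K$, so $Y_0$ can be listed in polynomial time.

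Suppose two solutions differ in variable $i$. Freeze the at most four variables that share a clause with $i$. They already satisfy every clause containing $i$. Set $(\xi_i,\eta_i)=(\cos\theta,\sin\theta)$, give the remaining variables arbitrary signs $\boldsymbol\omega$, and put $\zeta_K=F_K$. Every resulting point $\mathbf z(\theta,\boldsymbol\omega)$ is a common zero, and one choice of $\boldsymbol\omega$ gives the arc.

Each entry of $\mathbf z(\theta,\boldsymbol\omega)^{\otimes j}$ is a trigonometric polynomial of degree at most $q$ in $\theta$. It is therefore a combination of its values at the nodes, with bounded weights that depend only on $\theta$. It is also a polynomial $R$ of degree at most $3q$ in $\boldsymbol\omega$. Identifying $\boldsymbol\omega$ with its set $I$ of minus signs, Möbius inversion gives

$$R(I)=\sum_{I'\subseteq I,\ |I'|\le3q}\ \ \sum_{I''\subseteq I'}(-1)^{|I'\setminus I''|}R(I''). \tag{4.3}$$

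Combining the two formulas gives equation 4.2.

(b) The third form excludes $\zeta_K=1/2$. So $\zeta_K<1/2$ throughout, and then $|\zeta_K|\le1/50$ and $|F_K|\le3/100$. A rounding that violated $K$ would give $F_K\ge1/8$. Hence all roundings along the path are solutions.

If $\xi_i=\xi_j=0$ with $i\ne j$, the first form gives $|\eta_i\eta_j|\ge0.99$, which the second excludes. So the roundings of each point form a vertex or an edge of the solution graph. The roundings of nearby points are among them, and connectivity follows.

Along a segment, each $\xi_i$ vanishes at most once or identically. In the second case no other $\xi_j$ vanishes. Either way, one segment accounts for at most $\nu$ steps. ∎

### 4.2 The Reduction

We now allow every covariance function of section 2, including the one with $\mu$ a point mass.

**Theorem 2.** *For every fixed $\phi$ and $v_2$ as in section 2, the labeling problem is PSPACE-complete. For every fixed $\beta>0$, it remains PSPACE-hard when the data points are distinct and $\gamma\ge N^{-\beta}$.*

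**Proof.** *Membership.* By equation 2.2 there is a box containing the data, with a description of polynomial length, such that $\sigma^2$ is within $\gamma/8$ of its limit at infinity on the boundary and outside. Projecting a path onto this box raises its variance by at most $\gamma/4$.

By estimate 2.4, we can divide the box into cells, with names of polynomial length, on each of which $\sigma^2$ varies by at most $\gamma/8$. Compute $\sigma^2-r^*$ at the center of a cell to within $\gamma/8$, and keep the cell if the result is negative. In the yes case, a chain of touching kept cells joins the two points. In the no case there is no such chain, since kept cells lie in $L(r^*+\gamma)$. Reachability in this graph is decidable in polynomial space (Savitch, 1970).

*Hardness when $\mu$ is not a point mass.* Take a sparse formula and two distinct solutions, and fix $q\ge3$ as in theorem 1. Add the two solutions to $Y_0$, and normalize all vectors to obtain $Y$, with the solutions marked as $\mathbf a,\mathbf b$. Common zeros with $w=1$ have norm between 1 and $\sqrt n$. So the normalized arcs of lemma 3 are $B$-spanned with $B=O(n^{4q})$. Apply theorem 1 with $\delta=\min\{\delta_0,10^{-4}n^{-2}\}$, and ask about $\mathbf e_a$ and $\mathbf e_b$.

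If the solutions are connected, parts (b) and (d) of theorem 1 join these points in $L(r^*-\gamma)$.

Conversely, suppose that a path joins them in $L(r^*+\gamma)$, and take the subpath given by part (d). On it, the forms 4.1 are at most $3\delta$ in absolute value at $\bar{\mathbf x}$. Thus $\xi_i^2+\eta_i^2$ and $\zeta_K^2$ are at most $w^2+6\delta$, and

$$1/2\le\|\bar{\mathbf x}\|^2\le n(w^2+6\delta),\qquad\text{so that}\qquad w^2\ge1/(4n).$$

Along the path $\bar{\mathbf x}/w$, the forms are therefore at most $24\delta n^{3/2}<1/100$ in absolute value. The nonzero coordinates of $\mathbf a$ and $\mathbf b$ have size at least $n^{-1/2}>2\delta$. Hence the ends of this path round to the two given solutions and satisfy $|\zeta_K|\le4\delta\sqrt n<1/2$. By lemma 3(b), the solutions are connected.

*Hardness when $\phi(s)=v_0e^{-ts}$.* Here the function $A$ of section 3 vanishes, and we use the flat limit instead. Take $q=3$ in lemma 3, add the two solutions to $Y_0$, and let $B=O(\nu^9)$ bound the sums in equation 4.2. Delete the constant coordinate $w$, and append a coordinate $u$ that is zero on $Y_0$. Let $1/\epsilon$ be an integer of order $CB^2n^4$, with $C$ a large constant.

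The data are $\epsilon^{-8}$ copies of $\epsilon\mathbf y$ for each $\mathbf y\in Y_0$, and $\epsilon^{-7}$ copies of $\epsilon\mathbf c$. Here $\mathbf c$ is the first solution with $u$ changed to 1.

For $g$ in the reproducing kernel Hilbert space, Cauchy–Schwarz applied to the error of any linear predictor gives

$$\sigma^2(\mathbf x)\ge\frac{g(\mathbf x)^2}{\|g\|^2+\sum_ig(\mathbf x_i)^2/v_2}. \tag{4.4}$$

The functions $(v_0(2t)^{|\mathbf m|}/\mathbf m!)^{1/2}\,\mathbf x^{\mathbf m}e^{-t\|\mathbf x\|^2}$, indexed by multi-indices $\mathbf m$, are orthonormal in that space (Steinwart, Hush, & Scovel, 2006). So $g(\mathbf x)=p(\mathbf x/\epsilon)e^{-t\|\mathbf x\|^2}$ has $\|g\|^2=O(\epsilon^{-2\deg p})$ whenever $p$ has bounded degree and a bounded sum of absolute coefficients.

Taking $p=u$ gives $\sigma^2(\epsilon\mathbf c)\ge v_2\epsilon^7/2$. Averaging repeated observations gives $r^*\le v_2\epsilon^7$. Put $\gamma=v_2\epsilon^7/4$.

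Let $\mathbf z$ lie on an arc of lemma 3. The weights in equation 4.2 reproduce all cubic polynomials. Write the covariance as $v_0E\,e^{i\boldsymbol\omega^T(\mathbf x-\mathbf x')}$ with $\boldsymbol\omega\sim\mathcal N(0,2t\mathbf I)$. For $\|\mathbf y\|^2\le n$, the cubic Taylor remainder of $e^{i\epsilon\boldsymbol\omega^T\mathbf y}$ has $L^2$ norm $O(\epsilon^4n^2)$. Spreading each weight evenly over the copies of its point, we obtain

$$\sigma^2(\epsilon\mathbf z)=O(B^2n^4\epsilon^8)\le r^*-\gamma .$$

Connected solutions thus give a yes instance.

Now call $u(1-u)$ and the forms 4.1 with $w=1$ the *test polynomials*. They vanish on $Y_0\cup\{\mathbf c\}$. The set $\Omega$ on which all of them are at most $1/100$ in absolute value lies in the ball of radius $\sqrt{2n}$. At a boundary point $\mathbf z$ of $\Omega$, one of them has absolute value $1/100$. Inequality 4.4 then gives $\sigma^2(\epsilon\mathbf z)\ge c\epsilon^6>r^*+\gamma$, with a constant $c>0$. So a path in $L(r^*+\gamma)$ between the two scaled solutions stays in $\epsilon\Omega$, and lemma 3(b) shows that they are connected.

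*Padding and rounding.* In both constructions, extra copies of the two queried points leave all bounds valid. In the second this is because every $g$ that was used vanishes at them. Add polynomially many copies, until $\gamma/2\ge N^{-\beta}$. Then move the data to distinct rational points, so close to the original ones that the change 2.4 is at most $\gamma/8$. This needs only logarithmically many digits per coordinate, and it preserves the answer with margin $\gamma/2$. ∎

**Remarks.** (1) Since PSPACE is closed under complement, neither answer has polynomial-size certificates checkable in polynomial time, unless NP = PSPACE. This limits any characterization of the clusters by a short list of equilibrium or saddle points.

(2) The dimension must grow. If $d$ is fixed, and $1/\gamma$ and the diameter of the data are polynomially bounded, the grid in the membership proof has polynomial size.

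(3) When $\mu$ is not a point mass, the hardness does not come from vanishing variances. The level $r^*$ tends to the positive constant $\ell$, and before padding each point is repeated only a bounded number of times.

(4) The generalization bound of Kim and Lee concerns the probability mass outside the estimated support. It places no limit on what else that set contains, so it does not conflict with these results.

## 5 Examples

We describe three families of data sets. In the first two, $\mu$ is not a point mass, as in the experiments of Kim and Lee. The constant $c>0$ depends on $\phi$ and $v_2$.

**Exponentially many clusters.** Let $Y$ consist of the vectors of $\{\pm n^{-1/2}\}^n$ with at most $3q$ minus signs. By equation 4.3, all $2^n$ such sign vectors are $O(n^{3q})$-spanned. For large $n$, apply theorem 1 with no marks and $\delta=1/(8n)$. The forms $(z_i^2-z_j^2)/2$ vanish on $Y$, so no coordinate of $\bar{\mathbf x}$ vanishes at an admissible point. The scaled sign vectors therefore lie in different clusters.

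Thus $N$ data points can produce at least $2^{N^c}$ ghost clusters. Each contains a local minimum of the variance, and none meets the convex hull of the data. In support vector clustering with a gaussian kernel, by contrast, every equilibrium point is a convex combination of data points.

**Failure of the segment test.** Take two connected solutions at exponential distance, as in section 4.1, and apply the first construction in the proof of theorem 2. Then $\mathbf e_a$ and $\mathbf e_b$ lie in one cluster.

Let $\mathbf s_a,\mathbf s_b$ be any points reached from them along paths on which the variance does not increase. Examples are the equilibrium points reached by the flow $d\mathbf x/dt=-\nabla\sigma^2$. They lie in the two path components of $L(\ell/2)$ named in theorem 1(d). On the admissible subpath, $w$ does not vanish, so the map $\mathbf x\mapsto\bar{\mathbf x}/w$ sends segments to segments. Lemma 3(b) then shows that every polygonal path in $L(r^*+\gamma)$ from $\mathbf s_a$ to $\mathbf s_b$ has at least $2^{N^c}$ segments.

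The algorithm of Kim and Lee links at most $N$ equilibrium points. It therefore splits this cluster even if each segment is tested exactly. Adding polynomially many further anchor points, chosen in any way, does not help. This conclusion needs no complexity assumption.

**Approximate labels.** Let $n_{rk}$ count the data points in true cluster $r$ that receive label $k$. Kim and Lee assess a labeling by the error rates

$$RE=1-\frac1N\sum_r\max_kn_{rk},\qquad CE=1-\frac1N\sum_k\max_rn_{rk}.$$

Take the components of $L(r^*)$ as the true clusters. Pad the instances of theorem 2 until the copies of each queried point make up at least $49.9\%$ of the data, and suppose that a labeling has $RE,CE\le0.24$.

In a yes instance, some true cluster has at least $0.998N$ points, so some label is used at least $0.758N$ times. In a no instance, every true cluster has at most $0.501N$ points, so no label is used more than $0.741N$ times. Hence it is PSPACE-hard even to find labels with both error rates at most $24\%$.

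## 6 Conclusion

We have determined the complexity of labeling in gaussian process clustering. The problem is PSPACE-complete for every covariance function considered, and it stays hard with an inverse polynomial margin or a constant error rate in the labels. The high-dimensional difficulty that Kim and Lee anticipated therefore belongs to the definition of the clusters. The variance extends algebraic relations in the data to distant regions, and those regions can connect data points in ways that encode arbitrary polynomial-space computations.

These are worst-case results, and the polynomials in the reductions have large degree. They leave open the complexity of labeling with a constant margin, the complexity of finding the end point of a gradient trajectory, and the conditions on a sampling distribution under which labeling becomes efficient.
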